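# Sleep, Sense or Rebroadcast: Two Thresholds Are Within 10% of Optimal for Any Number of Identical Monitors at Low Duty Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor that pays separately for sensing and transmission can balance age of information against energy with two thresholds, provided it serves one monitor. We ask whether two thresholds still suffice when $N$ statistically identical monitors overhear each transmission. The cost is the mean age over the monitors plus a weighted power, and transmission times are taken to be negligible. The policy we study rebroadcasts a packet until few enough monitors lack it, and then sleeps until the expected age reaches a fixed level. If erasures are independent and the feedback only counts the monitors that lack the packet, this policy is exactly optimal. If the feedback reveals all $N$ ages, it can be beaten. Its cost is nevertheless at most $1.1$ times the optimum, for every $N$, all sensing and transmit energies, and every symmetric correlation of the erasures. The constant cannot be lowered below $\sqrt{9/8}\approx1.061$, which is the exact worst case for two monitors. For independent erasures we also locate, within a factor of two, the energy per fully delivered packet at which the loss disappears. In slotted time, the guarantees hold up to a term that stays bounded as the energy weight grows.

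**Index Terms**—Age of information, multicast, sensing energy, sleep mode, optimal stopping.

## I. Introduction

Battery-powered sensors keep remote monitors informed by sampling a process and sending the samples over a lossy channel. The freshness of a monitor's data is measured by the age of information (AoI) [2]. Gong, Zhu, Chen and Ma [1] observed that once sampling has its own energy cost, the sensor has three useful actions: sleep, retransmit, or sense and transmit. They proved that two thresholds determine an optimal policy. One decides when to wake up, and the other when to give up the stored packet.

A radio transmission is often heard by several monitors, and sensing energy then raises a new issue. With one monitor, a packet has either arrived or not. With several, it has usually arrived at some of them. A rebroadcast needs no new sample, but it helps only the remaining monitors, and its value depends on how stale they are. The state now contains $N$ ages, so there is no evident reason for a two-parameter policy to do well.

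This paper asks how much of the two-thresholds result survives. We work at low duty cycle, where transmissions are short compared with sleep periods. A packet then does not age between rebroadcasts, and the threshold on its age in [1] is replaced by a threshold on the number of monitors that lack it.

### A. Related Work

For one monitor and free sensing, a single age threshold is optimal [3]. Sensing energy leads to the two thresholds of [1]. Banerjee and Ulukus [4] recently showed that a mixture of at most three such policies is optimal under separate sampling and transmission constraints. Ozel and Rafiee [5] studied sensing and retransmission under intermittent power. All of these have one receiver. The model with instantaneous transmissions is common in work on energy harvesting, for example [6].

For multicast, Zhong, Soljanin and Yates [7] introduced the rule that ends an update after a fixed number of acknowledgements, and optimized that number. Our rebroadcast rule is theirs. They consider neither energy nor sleep, and do not compare against all causal policies. Nath, Wu and Yang [8] trade age for energy by bundling multicast requests. Lin, Lin and Wei [9] study adaptive rateless multicast. They obtain the optimum when there are few devices, and evaluate a suboptimal policy by simulation when there are many. We know of no earlier optimality theorem or approximation guarantee for multicast with sleep, sensing energy and retransmissions.

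Several tools are borrowed. Bounding the performance of all policies through quadratic potentials comes from queueing networks [10], [11]. Treating a set-up cost through a stopping problem is familiar from $(s,S)$ inventory theory [12]. Lemma 4 is an overshoot bound in the spirit of Lorden [13]. The chord estimates in Lemma 5 follow the usual proof of the Kantorovich inequality.

### B. Main Results

The policy has an integer threshold $k$ and a real threshold $\theta$. The sensor senses, and broadcasts as long as at least $k$ monitors lack the packet. It then sleeps for $\theta$ times the fraction of monitors it has reached. For equally weighted, statistically identical monitors and instantaneous transmissions, we prove the following.

- With independent erasures, the best pair $(k,\theta)$ is optimal among all policies that observe only how many monitors lack the packet (Theorem 1). The best $k$ is found by comparing $N$ explicit numbers and does not depend on the energy weight. The best $\theta$ then has a closed form.
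- Against all policies that observe every age, the best pair loses a factor of at most $1.1$, even with correlated erasures. For $N=2$ the sharp factor is $\sqrt{9/8}$ (Theorem 2).
- There is no loss if sensing a packet and delivering it to everyone costs at least $N$ times the transmit energy needed to reach one given monitor. With independent erasures, there is a loss if it costs less than $N/2$ times that energy (Theorem 3).

Proposition 3 carries the guarantees to the slotted model of [1], with an explicit additive error.

Section II sets up the problem, and Section III evaluates the policy. Sections IV and V treat the two kinds of feedback. Section VI covers slotted time and gives examples. Longer proofs are in the Appendix.

## II. System Model and Problem Formulation

A sensor serves $N\ge2$ monitors in continuous time and stores one packet. *Sensing* costs $E_s\ge0$ and replaces the stored packet by a fresh one. A *broadcast* of the stored packet costs $E_t>0$. Neither action takes time, so several may follow one another at the same instant.

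The sets of monitors reached by successive broadcasts are i.i.d. Throughout, the channel is *symmetric*: the law of this set is invariant under permutations of the monitors. Put

$$q=\Pr(1\text{ is reached})>0,\qquad p=\Pr(2\text{ is not reached}\mid 1\text{ is reached}).\tag{1}$$

The main example is *independent erasures*, where each monitor misses a broadcast independently with probability $p\in(0,1)$, and $q=1-p$.

### A. Ages and Feedback

The age $a_i(t)$ of monitor $i$ is the time since its newest packet was sensed. Let $\bar a=\frac1N\sum_i a_i$. At time $0$, the sensor and all monitors hold a packet of age $0$.

A monitor is *waiting* if it lacks the stored packet. The number $K$ of waiting monitors is the *count*. Sensing sets $K=N$.

**Definition 1.** With *count feedback*, the sensor learns $K$ after each broadcast. With *full feedback*, it learns the set of monitors reached, and hence knows all ages.

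### B. Energy-Age Tradeoff Problem

A policy chooses its next action, and the time of that action, from past feedback and private randomness. We require a finite expected number of actions in each bounded interval. Let $\mathcal E(L)$ be the energy spent in $[0,L]$. For a weight $\omega>0$, the cost is

$$J=\limsup_{L\to\infty}\frac1L\,\mathbb E\left[\int_0^L\bar a(t)\,dt+\omega\,\mathcal E(L)\right].\tag{2}$$

Write $J_{\rm cnt}$ and $J_{\rm full}$ for the infimum of $J$ under count and full feedback. Clearly $J_{\rm full}\le J_{\rm cnt}$.

## III. Rounds and the Two-Thresholds Policy

A *round* is a sensing action followed, at the same instant, by zero or more broadcasts, each made while $K\ge1$.

**Lemma 1.** *Under either feedback, it suffices to consider policies that consist of rounds separated by sleep.*

The proof is in Appendix A. From now on, all continuous-time policies have this form.

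**Lemma 2.** *Fix $a\in[0,\infty)^N$ and a set $S$ of monitors. Let $X=\frac1N\sum_{i\in S}a_i$ and $Y=\frac1N\sum_{i\in S}a_i^2$. Let $X'$ and $Y'$ be the same sums after the monitors reached by one broadcast are removed from $S$. Then*

$$\mathbb E[X-X']=qX,\qquad \mathbb E[Y-Y']=qY,\qquad \mathbb E[X^2-X'^2]=q\Big((1+p)X^2-\frac pN Y\Big).\tag{3}$$

*Proof.* A term $a_i$ or $a_i^2$ disappears with probability $q$. A product of the ages of two distinct monitors disappears with probability $q+qp$. ∎

A *count rule* decides when to end a round from the counts seen in that round, possibly at random. Let $M$ be its number of broadcasts and $Z$ the final fraction of waiting monitors. Three numbers describe it:

$$C=E_s+E_t\,\mathbb E[M],\qquad r=1-\mathbb E[Z],\qquad v=1-\mathbb E[Z^2].$$

Put $z_K=K/N$ and $h_K=(1+p)z_K-p/N$. Let $b_K$ be the expected number of broadcasts made at count $K$. Summing (3) over a round, with all $a_i=1$, gives

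$$C=E_s+E_t\sum_{K=1}^N b_K,\qquad r=q\sum_{K=1}^N b_Kz_K,\qquad v=q\sum_{K=1}^N b_Kz_Kh_K.\tag{4}$$

By symmetry, the count within a round is a nonincreasing Markov chain. Let $G_K$ be its expected number of visits to $K$ when it runs from $N$ to $0$. Every way of ending a round, even one that uses full feedback, has $b_K\le G_K$. For independent erasures,

$$G_K=\binom NK\sum_{l\ge0}p^{lK}(1-p^l)^{N-K},\qquad 0^0=1.$$

For $1\le k\le N$, *rule $k$* broadcasts while $K\ge k$. It has $b_K=G_K$ for $K\ge k$ and $b_K=0$ otherwise. Denote its three numbers by $C_k,r_k,v_k$.

Let $\hat a(t)$ start at $0$, grow at unit rate during sleep, and be multiplied by $Z$ at the end of each round.

**Lemma 3.** *Under any count-feedback policy, $\mathbb E[\bar a(t)]=\mathbb E[\hat a(t)]$ for all $t$.*

*Proof.* Relabelling the monitors in the broadcasts of one round preserves the law of the channel, all counts, and hence all decisions. Condition on the counts and the private randomness. The final waiting sets of the rounds are then independent, and each is uniform among the sets of its size. Each round therefore multiplies the conditional mean of $a_i$ by $Z$. ∎

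**Definition 2.** The *two-thresholds policy* $(k,\theta)$ starts a round whenever $\hat a$ reaches $\theta>0$, and ends it by rule $k$.

**Proposition 1.** *The policy $(k,\theta)$ has average age and average power*

$$\bar\Delta=\frac{\theta v_k}{2r_k},\qquad \bar E=\frac{C_k}{\theta r_k}.\tag{5}$$

*For given $k$, the best threshold is $\theta=\sqrt{2\omega C_k/v_k}$. The best two-thresholds policy has cost*

$$J_{\rm tt}=\sqrt{2\omega\Lambda},\qquad\text{where }\ \Lambda=\min_{1\le k\le N}\Lambda_k,\quad \Lambda_k=\frac{C_kv_k}{r_k^2}.\tag{6}$$

*Proof.* The cycles between rounds are i.i.d. A cycle has length $\theta(1-Z)\ge\theta/N$, and the area under $\hat a$ during it is $\theta^2(1-Z^2)/2$. Lemma 3 and the renewal reward theorem give (5). Minimizing $\bar\Delta+\omega\bar E$ gives (6). ∎

All lower bounds below use one potential. For $\lambda>0$ and $\rho\in[0,1]$, let

$$V(a)=\lambda\bar a-\frac\rho2\,\bar a^2-\frac{1-\rho}{2N}\sum_i a_i^2.$$

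Then $V(0)=0$ and $V\le\lambda^2/2$, and $dV/dt=\lambda-\bar a$ during sleep. If $D(L)$ is the net decrease of $V$ over the rounds in $[0,L]$, then

$$\int_0^L\bar a\,dt=\lambda L-V(a(L))-D(L).\tag{7}$$

The same identity holds for $\hat a$, with $V=\lambda\hat a-\hat a^2/2$. Ages on $[0,L]$ are at most $L$ and the expected number of actions is finite, so expectations in (7) may be taken term by term.

## IV. Optimal Policy with Count Feedback

The expected gain from one more broadcast need not be monotone in the count, so the optimality of a threshold rule needs an argument. The next lemma supplies it by limiting how far a round overshoots its last active count.

**Lemma 4.** *Assume independent erasures, and let $1\le j\le N$. If a count rule never broadcasts at a count below $j$, then*

$$Nv\ge\big(N+p(j-1)\big)r.$$

The proof is in Appendix B.

**Theorem 1.** *With independent erasures, $J_{\rm cnt}=J_{\rm tt}$ for all $N$, $p$, $E_s$, $E_t$ and $\omega$.*

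The proof is in Appendix C.

By (6), a single value of $k$ is optimal for every $\omega$. The optimal tradeoff is thus the hyperbola $\bar\Delta\bar E=\Lambda/2$, and the sensor moves along it by changing $\theta$ alone.

## V. Two Thresholds Against Full Feedback

With full feedback, the sensor can persist when the waiting monitors are stale and quit when they are fresh. We bound what any such choice can gain from each broadcast.

Put $\rho_0=N/(N+p)\ge2/3$. Call a vector $b$ *feasible* if $0\le b_K\le G_K$ for $1\le K\le N$, and define

$$C(b)=E_s+E_t\sum_K b_K,\qquad U_\rho(b)=\sum_K\frac{q\,b_Kz_K}{1-\rho+\rho h_K}.\tag{8}$$

**Proposition 2.** *Let $\Gamma>0$. Suppose that for every feasible $b$ there is a $\rho\in[0,\rho_0]$ with $\Gamma\,U_\rho(b)\le C(b)$. Then $J_{\rm full}\ge\sqrt{2\omega\Gamma}$.*

*Proof.* Take $\lambda=\sqrt{2\omega\Gamma}$ and any $\rho\in[0,\rho_0]$. Consider a broadcast at count $K$, and apply Lemma 2 to the waiting set. All other monitors have age zero, so the conditional expected decrease of $V$ is

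$$q\Big[\lambda X-\frac{\rho(1+p)}2X^2-\frac12\Big(1-\frac\rho{\rho_0}\Big)Y\Big].\tag{9}$$

By Cauchy–Schwarz, $Y\ge X^2/z_K$. Also

$$1-\rho+\rho h_K=1-\rho/\rho_0+\rho(1+p)z_K.\tag{10}$$

Hence (9) is at most

$$q\Big[\lambda X-\frac{1-\rho+\rho h_K}{2z_K}X^2\Big]\le\frac{\lambda^2}2\cdot\frac{qz_K}{1-\rho+\rho h_K}.$$

Fix a policy and a horizon $L$. Let $R$ be the expected number of rounds in $[0,L]$. The expected number of broadcasts at count $K$ in that interval is $Rb_K$ for some feasible $b$, and $\mathbb E[\mathcal E(L)]=R\,C(b)$. Choose $\rho$ for this $b$ as in the hypothesis. Then

$$\mathbb E[D(L)]\le\omega\Gamma R\,U_\rho(b)\le\omega\,\mathbb E[\mathcal E(L)].$$

By (7), the expected cost on $[0,L]$ is at least $\lambda L-\lambda^2/2$. Divide by $L$ and let $L\to\infty$. ∎

The ages have now left the problem, and what remains is a finite-dimensional inequality.

**Lemma 5.** *For every feasible $b$ there is a $\rho\in\{5/9,\rho_0\}$ with $\Lambda\,U_\rho(b)\le1.21\,C(b)$.*

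The proof is in Appendix D.

In the other direction, a sensor with full feedback can wake on the true mean age instead of on $\hat a$. Let $p_k$ be the probability that rule $k$ leaves monitor 2 waiting, given that it reaches monitor 1.

**Lemma 6.** *For every $k$,*

$$J_{\rm full}^2\le2\omega\Lambda_k\Big/\Big(1+\frac{(N-1)p_k^2}{N^2(1+p_k)}\Big).$$

The proof is in Appendix E.

**Theorem 2.** *For every symmetric channel and all $N$, $E_s$, $E_t$ and $\omega$,*

$$J_{\rm full}\le J_{\rm tt}\le1.1\,J_{\rm full}.$$

*For $N=2$, the constant $1.1$ can be replaced by $\sqrt{9/8}$. It cannot be replaced by anything smaller, even for independent erasures.*

*Proof.* Lemma 5 allows $\Gamma=\Lambda/1.21$ in Proposition 2, which gives the first claim.

Put $A=\rho_0(1+p)$. Every feasible $b$ has $U_0(b)\le U_0(G)=r_1=1$ and, by (10), $U_{\rho_0}(b)=(q/A)\sum_Kb_K$. Taking the smaller of these two values shows that Proposition 2 also applies with $\Gamma=E_s+AE_t/q$.

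Now let $N=2$. The expected number of broadcasts needed to reach both monitors is $\frac2q-\frac1{q(1+p)}$. Thus $\Lambda_1=E_s+\frac{1+2p}{1+p}\cdot\frac{E_t}q$, and

$$\frac{J_{\rm tt}^2}{J_{\rm full}^2}\le\frac{\Lambda_1}\Gamma\le\frac{(1+2p)(2+p)}{2(1+p)^2}=1+\frac p{2(1+p)^2}\le\frac98.$$

For sharpness, take independent erasures and $E_s=0$. By (4), $\Lambda_2=(1+p/2)E_t/q\le\Lambda_1$. Also $p_2=p$. Lemma 6 gives $J_{\rm tt}^2/J_{\rm full}^2\ge1+\frac{p^2}{4(1+p)}$, which tends to $9/8$ as $p\to1$. ∎

**Remark 1.** Suppose a policy has finite, positive average age $\bar\Delta$ and power $\bar E$. Theorem 2 with $\omega=\bar\Delta/\bar E$ gives $2\bar\Delta\bar E\ge\Lambda/1.21$. So a two-thresholds policy attains the same age with at most 21% more power.

Recall that $C_1$ is the mean energy needed to sense a packet and deliver it to all monitors.

**Theorem 3.** *For every symmetric channel, if $C_1\ge NE_t/q$, then $J_{\rm full}=J_{\rm tt}=\sqrt{2\omega C_1}$. For independent erasures, if $C_1<NE_t/(2q)$, then $J_{\rm full}<J_{\rm tt}$.*

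The proof is in Appendix F.

Since $C_1\ge E_s+E_t/q$, the first condition holds whenever $E_s\ge(N-1)E_t/q$. Sufficiently expensive sensing therefore restores the exact optimality of two thresholds.

## VI. Slotted Time and Numerical Examples

### A. Slotted Time

In the model of [1], the sensor may sense at the start of a unit slot and make one transmission, which arrives at the end of the slot. Keep our monitors, channel and cost. The slotted policy $(k,\theta)$ senses, runs rule $k$ in consecutive slots, sleeps for $\lfloor\theta(1-Z)\rfloor$ slots, and repeats.

**Proposition 3.** *The slotted optimal costs under count and full feedback are at least $J_{\rm cnt}$ and $J_{\rm full}$, respectively. With $\bar\Delta$ and $\bar E$ as in (5), the slotted policy $(k,\theta)$ costs at most*

$$\bar\Delta+\omega\bar E+\frac{2\,\mathbb E[M]}{r_k}+\frac{\mathbb E[M^2]}{2\theta r_k}.$$

The proof is in Appendix G.

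Let $\omega\to\infty$ with the other parameters fixed, and use the thresholds of Proposition 1. The last two terms stay bounded, while the optimal costs grow like $\sqrt\omega$. The upper bound $1.1$ of Theorem 2 and, for independent erasures, the optimality in Theorem 1 thus hold in slotted time up to an additive $O(1)$.

### B. Examples

Take $N=3$, independent erasures with $p=1/2$, and $E_t=1$. Then $(G_3,G_2,G_1)=(8/7,\,4/7,\,10/7)$, and (4) gives the following values.

| $k$ | $r_k$ | $v_k$ | $\Lambda_k$ | Best $k$ when |
|---|---|---|---|---|
| 3 | $4/7$ | $16/21$ | $\frac73(E_s+\frac87)$ | $E_s\le\frac{20}{287}$ |
| 2 | $16/21$ | $58/63$ | $\frac{203}{128}(E_s+\frac{12}7)$ | $\frac{20}{287}\le E_s\le\frac{76}{105}$ |
| 1 | $1$ | $1$ | $E_s+\frac{22}7$ | $E_s\ge\frac{76}{105}$ |

By Theorem 3, full feedback brings no gain once $E_s\ge20/7$.

Intermediate thresholds can matter by an unbounded factor. Take independent erasures with $E_s=E_t/q=1$, and let $p\to1$. In the limit the count falls in unit steps, $qG_K\to1/K$, and rule $k$ reaches $m=N-k+1$ monitors. Hence

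$$\Lambda_k\to\Big(1+\sum_{K=k}^N\frac1K\Big)\frac{2N-m}m.$$

The last factor also appears in [7, Theorem 2]. Stopping at the first acknowledgement gives at least $2N-1$, and waiting for all monitors gives at least $1+\ln N$. For even $N$, waiting for half of them gives at most $3(1+\ln2)<5.1$.

## VII. Conclusion

At low duty cycle, two thresholds remain a sound design for any number of identical monitors. They are exactly optimal under count feedback and independent erasures. On every symmetric channel, their cost exceeds the full-feedback optimum by at most 10%.

We have not determined the worst-case ratio over all $N$, which lies between $\sqrt{9/8}$ and $1.1$. Exact optimality under count feedback with correlated erasures is also open, as are unequal monitors and the slotted problem at small $\omega$.

## Appendix

### A. Proof of Lemma 1

Draw the private randomness in advance, and index the channel outcomes by broadcast number. A broadcast at count $0$ changes no age, so it can be omitted and its feedback simulated.

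Sleep reveals nothing, so after each action the sensor already knows its next one. Whenever that action is a broadcast, perform it at once. The sensing times are unchanged, and every packet reaches the same monitors no later than before. Thus no age increases.

The energy spent by time $L$ grows only through the remaining broadcasts of the packet stored at $L$. Their expected number is at most $N/q$, which does not affect (2). ∎

### B. Proof of Lemma 4

Put $\beta=p(j-1)$ and $H(l)=(N-l)(l-\beta)$. Let $K^*=NZ$ be the final count. Then

$$N^2v-N(N+\beta)r=\mathbb E[H(K^*)],$$

and we show that this is nonnegative. We have $H\ge0$ on $[j,N]$. Any transition to a count below $j$ ends the round, so

$$\mathbb E[H(K^*);K^*<j]=\sum_{K\ge j}b_K\,\phi(K),\qquad \phi(K)=\sum_{l<j}H(l)\binom Kl p^lq^{K-l}.$$

It remains to prove $\phi(K)\ge0$ for $K\ge j$.

*Case 1: $K=j$.* Let $W$ be binomial with parameters $j$ and $p$, and write

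$$H(W)=(j-W)(W-\beta)+(N-j)(W-\beta).$$

The first term vanishes at $W=j$, and its mean is $jq\,(p(j-1)-\beta)=0$. For the second,

$$\mathbb E[W-\beta;W<j]=p-p^j(j-\beta)=p\big[1-p^{j-1}(1+(j-1)q)\big]\ge0,$$

because $p^{-(j-1)}\ge(1+q)^{j-1}\ge1+(j-1)q$. Thus $\phi(j)\ge0$.

*Case 2: $K>j$.* The ratio $\binom Kl/\binom jl$ is positive and increasing for $0\le l<j$. Let $c$ be its value at $l=\lceil\beta\rceil\le j-1$. For $l<j$, the sign of $H(l)$ is that of $l-\beta$. Comparing term by term gives $\phi(K)\ge c\,q^{K-j}\phi(j)\ge0$. ∎

### C. Proof of Theorem 1

For $B\subseteq\{1,\dots,N\}$ with $N\in B$, consider the rule that broadcasts while $K\in B$. Let $\Lambda'$ be the minimum of $Cv/r^2$ over these finitely many rules, and put $\lambda=\sqrt{2\omega\Lambda'}$. We prove that $J_{\rm cnt}\ge\lambda$ and $\Lambda\le\Lambda'$. Together with $J_{\rm cnt}\le J_{\rm tt}$, these give the theorem.

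*(a) Lower bound.* For $x\ge0$ and any count rule, define $F(x)=\omega C-\lambda rx+vx^2/2$. By (4),

$$F(x)=\omega E_s+\sum_Kb_K\,g_x(K),\qquad g_x(K)=\omega E_t+qz_K\Big(\frac{h_Kx^2}2-\lambda x\Big).\tag{11}$$

Each rule $B$ has $F(x)\ge\omega C-\lambda^2r^2/(2v)\ge0$. The rule that makes no broadcast has $F(x)=\omega E_s\ge0$. For fixed $x$, minimizing (11) is an optimal stopping problem for a finite absorbing Markov chain. It is solved by a stationary deterministic rule, that is, by one of the rules just listed. Therefore $F(x)\ge0$ for every count rule and every $x\ge0$.

Take any count-feedback policy, and condition on the history at the start of a round, where $\hat a=x$. The policy then follows some count rule. The expected decrease of $\lambda\hat a-\hat a^2/2$ in the round is $\lambda rx-vx^2/2\le\omega C$. By (7) for $\hat a$ and Lemma 3, the expected cost on $[0,L]$ is at least $\lambda L-\lambda^2/2$. Hence $J_{\rm cnt}\ge\lambda$.

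*(b) Threshold structure.* Let $B$ attain $\Lambda'$, and delete from $B$ all counts that the rule never visits. Let $r$ and $v$ be its parameters, and put $x=\lambda r/v$, so that $F(x)=0$. Let $j=\min B$. If $j=N$, then $B$ is rule $N$ and we are done.

Suppose $j<N$. Removing $j$ from $B$ changes only $b_j$, from a positive value to zero, and it cannot make $F(x)$ negative. So $g_x(j)\le0$. Substituting $\lambda=xv/r$ gives

$$g_x(K)-g_x(j)=\frac{qx^2}{2N^2}(K-j)\Big[(1+p)(K+j)-p-\frac{2Nv}r\Big].$$

For $K\le N-1$, Lemma 4 bounds the bracket above by

$$(1+p)(N-1+j)-p-2N-2p(j-1)=-(1-p)(N-j)-1<0.$$

Thus $g_x\le0$ on $\{j,\dots,N-1\}$.

Now replace $B$ by rule $j$. This keeps $b_N=G_N$, raises $b_K$ to $G_K$ on $\{j,\dots,N-1\}$, and keeps $b_K=0$ below $j$. By (11), rule $j$ has $F(x)\le0$. Consequently $\omega C_j\le\lambda^2r_j^2/(2v_j)$, which says that $\Lambda_j\le\Lambda'$. ∎

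### D. Proof of Lemma 5

Assume $b\ne0$, since otherwise there is nothing to prove. By (10), the coefficient of $b_K$ in $U_\rho$ is nondecreasing in $K$ for every $\rho\in[0,\rho_0]$. Moving mass of $b$ to higher counts therefore preserves $C(b)$ and does not decrease any $U_\rho(b)$. So we may assume that, for some $j$ and some $\alpha\in[0,1]$,

$$b_K=G_K\ \ (K>j),\qquad b_j=\alpha G_j,\qquad b_K=0\ \ (K<j).$$

This is the vector of the count rule that uses rule $j$ with probability $\alpha$ and rule $j+1$ otherwise. Here rule $N+1$ makes no broadcast. Let $C,r,v,Z$ refer to this mixed rule.

The function $r^2/v$, extended by $0$ at the origin, is jointly convex. Both component rules satisfy $\Lambda r^2/v\le C$, so the mixture does too. It therefore suffices to find $\rho\in\{5/9,\rho_0\}$ with

$$U_\rho(b)\le1.21\,r^2/v.\tag{12}$$

*Case 1: $j\ge N/2$.* Take $\rho=\rho_0$. Let $\bar z$ be the mean of $z_K$ under the probability weights $qb_Kz_K/r$, and put $\varepsilon=\frac p{(1+p)N}$. By (4),

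$$v/r=(1+p)(\bar z-\varepsilon).$$

Every $z_K$ of positive weight lies in $[1/2,1]$, where $1/z\le3-2z$. Hence, by (10),

$$U_{\rho_0}(b)\le r\,\frac{1+p/N}{1+p}\,(3-2\bar z).$$

Since $p/N\le2\varepsilon$,

$$\frac{v\,U_{\rho_0}(b)}{r^2}\le\frac12(1+2\varepsilon)(3-2\bar z)(2\bar z-2\varepsilon)\le\frac12\Big(\frac43\Big)^3=\frac{32}{27}<1.21.$$

The second inequality is AM–GM, applied to three positive factors whose sum is $4$.

*Case 2: $j<N/2$.* Now $Z\le1/2$ almost surely. Take $\rho=5/9$, and let

$$f(y)=\frac1{1-\rho+2\rho y}=\frac9{4+10y},$$

which is convex on $[0,1]$.

Consider one broadcast that takes the waiting fraction from $z_K$ to $z'$. By (3), the measure $\Pr(z'<y<z_K)\,dy$ has mass $qz_K$, and the integral of $2y$ against it is $qz_Kh_K$. Jensen's inequality gives

$$\frac{qz_K}{1-\rho+\rho h_K}=qz_K\,f(h_K/2)\le\mathbb E\int_{z'}^{z_K}f(y)\,dy.$$

Summing over the broadcasts of the round,

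$$U_\rho(b)\le\mathbb E\int_Z^1f(y)\,dy=\mathbb E[(1-Z)\psi(Z)],\qquad \psi(y)=\int_0^1f\big(y+s(1-y)\big)\,ds.$$

The function $\psi$ is convex, and

$$\psi(0)=0.9\ln\tfrac72<1.128,\qquad \psi(\tfrac12)=1.8\ln\tfrac{14}9<0.7955.$$

Therefore $\psi(y)\le1.793-0.665(1+y)$ on $[0,1/2]$. It follows that

$$U_\rho(b)\le1.793\,r-0.665\,v\le\frac{1.793^2}{4\cdot0.665}\cdot\frac{r^2}v<1.209\,\frac{r^2}v.$$

This proves (12) in both cases. ∎

### E. Proof of Lemma 6

The set reached by a whole round of rule $k$ has a symmetric law that does not depend on the ages. So (3) and (9) apply to the round as a single step, with $(r_k,p_k)$ in place of $(q,p)$. In particular, $v_k=r_k(1+p_k-p_k/N)$. Put

$$\rho=\frac N{N+p_k},\qquad A=\rho(1+p_k),\qquad \lambda^2=\frac{2\omega C_kA}{r_k},\qquad \theta=\frac\lambda A.$$

Start a round of rule $k$ whenever $\bar a=\theta$. With probability $r_k$ the round reaches a given oldest monitor, and it is then followed by a sleep of length at least $\theta/N$. The expected number of actions in a bounded interval is thus finite.

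With this $\rho$, the term in $Y$ vanishes from (9). The expected decrease of $V$ in each round is $r_k(\lambda\theta-A\theta^2/2)=\omega C_k$. All ages are at most $N\theta$, so $V$ is bounded, and (7) shows that the policy costs exactly $\lambda$. Finally,

$$\frac{2\omega\Lambda_k}{\lambda^2}=\frac{(1+p_k-p_k/N)(1+p_k/N)}{1+p_k}=1+\frac{(N-1)p_k^2}{N^2(1+p_k)}.\qquad∎$$

### F. Proof of Theorem 3

Rule 1 has $r_1=v_1=1$, so $\Lambda_1=C_1$.

Suppose $C_1\ge NE_t/q$. In

$$C(b)-C_1U_0(b)=E_s+\sum_Kb_K\,(E_t-C_1qK/N),$$

every coefficient of $b_K$ is nonpositive. The minimum over feasible $b$ is attained at $b=G$, where the value is $0$. Proposition 2 gives $J_{\rm full}\ge\sqrt{2\omega C_1}\ge J_{\rm tt}$.

Now assume independent erasures and $C_1<NE_t/(2q)$. Let $P>0$ be the probability that the count visits $1$. Then $C_2=C_1-PE_t/q$, $r_2=1-P/N$ and $v_2\le1$. Hence

$$\Lambda_2\le\frac{C_1-PE_t/q}{(1-P/N)^2}<C_1\,\frac{1-2P/N}{(1-P/N)^2}\le\Lambda_1.$$

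The best $k$ is therefore at least $2$. It has $p_k>0$, because the first broadcast may reach everyone except monitor 2. Lemma 6 gives $J_{\rm full}<J_{\rm tt}$. ∎

### G. Proof of Proposition 3

A slotted policy can be run in continuous time by taking its actions at the starts of the slots. The energy is the same and the deliveries come earlier. This proves the lower bounds.

For the slotted policy $(k,\theta)$, put $T=\theta(1-Z)$. The cycles between sensing instants are i.i.d., with length $T'=M+\lfloor T\rfloor\in[T,T+M]$. The average power is $C_k/\mathbb E[T']\le\bar E$.

Let $d_m$ be the age of monitor 1 at the start of cycle $m$, with $d_1=0$. Let $I_m$ indicate that this monitor is missed in cycle $m$. Then $d_{m+1}=I_md_m+T'_m$, and the area under its age in cycle $m$ is at most

$$T_m'^2/2+d_m(M_m+I_mT_m).$$

Let $Q$ be the number of cycles started before time $L$. Both $d_m$ and the event $\{m\le Q\}$ are independent of cycle $m$. Summing the recursion over $m\le Q$ gives

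$$r_k\,\mathbb E\sum_{m\le Q}d_m\le\mathbb E[Q]\,\mathbb E[T'].$$

By the renewal theorem, $\mathbb E[Q]/L\to1/\mathbb E[T']$. By symmetry, $\mathbb E[IT]=\mathbb E[ZT]$. Since $\mathbb E[T']\ge\theta r_k$ and $T\le\theta$, the average age is at most

$$\frac{\mathbb E[T^2]+2\theta\,\mathbb E[M]+\mathbb E[M^2]}{2\theta r_k}+\frac{\mathbb E[M]+\mathbb E[ZT]}{r_k}.$$

The terms without $M$ add up to $\frac\theta{2r_k}\mathbb E[(1-Z)^2+2Z(1-Z)]=\bar\Delta$, and the claim follows. ∎
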